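# GLINT: Sharp Limits on the Detectable Fraction of Drifted Clients in a Multinomial Model of Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated server must tell concept drift apart from a change in which heterogeneous clients are online. We determine how small a drifted fraction it can detect in a multinomial model. Each of $n$ clients holds $m$ labels from $d+1$ classes, with $d$ fixed. Label distributions follow a known law comparable to a Dirichlet law, and availability distorts that law by an unknown factor within $1\pm\gamma$. Suppose the drifted clients adopt one common distribution with full support, $m\to\infty$, and $n\gamma^2\ge m^{d/2+c}$ for some $c>0$. We prove a sharp detection boundary at an explicit constant times $\gamma/K^d$, where $K$ grows like $\sqrt{m\ln(n\gamma^2/m^{d/2})}$ and saturates at $m$. A test called GLINT attains the boundary without knowing the new distribution. We also find the exact boundary for a server that, like the FLASH optimizer, receives only averaged updates. This result assumes fixed $m$, a fixed quantized update rule, growing cohorts, and polynomially many rounds. For at least half of the new concepts, that boundary exceeds a constant independent of $m$.

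## 1. Introduction

In cross-device Federated Learning (FL), a server learns from a stream of clients that each hold a small private data set (McMahan et al., 2017). Clients differ from one another, and the mix that is online changes over time (Eichner et al., 2019). A change in what the server receives can therefore mean that the clients have changed their behavior, or merely that different clients have appeared.

FLASH (Panchal et al., 2023) is an optimizer designed to react to concept drift while tolerating heterogeneity. It targets *synchronized* drift, in which clients move to a common new concept. Clients train to a steady state, and the server raises its learning rate when their average update becomes unusually large. Its authors observe that a drift affecting less than about a quarter of the participants is absorbed by the rest.

**Problem.** How far can any method lower this fraction? If clients were sampled exactly from a known population, enough rounds would expose any change in the law of their data. If availability is even slightly uncertain, a group of drifted clients can resemble a group of ordinary clients who are over-represented.

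**Proposed Approach.** We study this question when a concept is the label distribution at a given input, such as the distribution of the word following a given prefix. The expectation of any statistic of a client's data is then a polynomial in its concept. Synchronized drift adds a point mass to the law of the concepts, whereas availability adds a bounded density. A good statistic therefore corresponds to a polynomial that is large at one point and small in $L^1$. The number of clients determines the usable degree. Our test, GLINT, selects the statistic by convex optimization. Duality produces availability patterns that defeat every test just below its threshold.

Our contributions, all within this model, are as follows:

- For fixed $m$ and any drift, we identify the exact fraction below which no number of clients suffices (Theorem 4.1).
- For synchronized drift to a concept with full support, $m\to\infty$ and $n\gamma^2\ge m^{d/2+c}$, we give the detection boundary with its exact constant (Theorem 4.2). For $n\le m^{d/2-c}$ the boundary has order $1/n$ (Theorem 4.3).
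- For fixed $m$, a fixed quantized update rule and large cohorts, we show that $C^\kappa$ rounds of averages over $C$ clients reveal exactly $2+\lfloor\kappa\rfloor$ moments of the update, for noninteger $\kappa$ (Theorem 4.4). Averaging steady-state models then loses a factor of order $m^d$.

## 2. Related Work

**Techniques to Address Concept Drift.** Canonaco et al. (2021) and Panchal et al. (2023) adapt learning rates, and Jothimurugesan et al. (2023) cluster clients by concept. Dorn et al. (2026) prove minimax tracking bounds under client-specific drift. A recent preprint (arXiv:2612.08745) bounds minimax separation radii for federated two-sample testing up to constants. Classical sparse-mixture boundaries assume a known null law (Ingster, 1997; Donoho and Jin, 2004). Our null is a band of laws, as in robust testing (Kassam, 1981) and sensitivity analysis (Tan, 2006), and the band constrains an unobserved variable.

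**Techniques to Learn Populations of Parameters.** The closest statistical results estimate the mixing law of binomial observations in Wasserstein distance. Tian et al. (2017) obtain error $O(1/m)$ from exponentially many individuals. Vinayak et al. (2019) obtain $O(1/\sqrt{m\ln n})$ in a range of smaller populations. Gugushvili et al. (2011) give rates for estimating an atom under additive noise. For our testing problem we obtain the exact constant, the whole transition between the two rates, and any fixed number of labels. To our knowledge, this boundary and the boundary for averaged updates are new.

**Tools.** Lower bounds by moment matching follow Lepski et al. (1999). Designing tests by convex optimization follows Goldenshluger et al. (2015), and the block vote is the standard median-of-means device. The spectrum in Lemma A.2 is classical (Derriennic, 1985; Khare and Zhou, 2009). Lemma A.4 transfers a theorem of Dai et al. (2020) to the simplex. Its one-dimensional form is due to Levin and Lubinsky (2015). The last part of Theorem 4.4 uses a total-sensitivity bound of the kind introduced by Langberg and Schulman (2010).

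## 3. Methodology

### 3.1. Heterogeneity, Availability, and Drift

A *concept* is a probability vector $\theta=(\theta_0,\dots,\theta_d)$, with $d\ge1$. It is *interior* if all entries are positive. A client with concept $\theta$ holds label counts $X\sim\mathrm{Mult}(m,\theta)$.

Let $D$ be a Dirichlet law with positive parameters $\alpha_0,\dots,\alpha_d$. The population of concepts has the known law $G=\varphi D$, where $\varphi$ is continuous and positive on the closed simplex. Write $g$ for the density of $G$ with respect to $d\theta_1\cdots d\theta_d$. Both $d$ and $G$ are fixed throughout.

For a known $\gamma\in(0,1]$, an *availability function* is a measurable $h$ with $|h|\le\gamma$ and $\int h\,dG=0$. Given the past, the concept of client $i$ has law

$$
\text{no drift: }\ (1+h_i)G,\qquad\qquad \text{drift: }\ (1-p)(1+h_i)G+pH .
$$

Here $p\in(0,1)$ is the drifted fraction and $H$ is the law of the new concepts. Synchronized drift means $H=\delta_{\theta^*}$. The availability functions $h_i$ are unknown and may depend on the past. Our lower bounds use a single fixed function under each hypothesis.

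A test observes $X_1,\dots,X_n$. Its *risk* is its worst-case false-alarm probability plus its worst-case miss probability, both taken over availability. Guessing has risk 1.

For a finite signed measure $\nu$, let $Q_\nu(x)=\int\mathrm{Mult}(x;m,\theta)\,\nu(d\theta)$. Let $\mathcal P_k$ be the polynomials of degree at most $k$ on the simplex, and let $\|P\|_1=\int|P|\,dG$.

### 3.2. Client-side Scores

A *score* is a real function $T$ of the counts. Define

$$
P_T(\theta)=\mathbb E_\theta T(X),\qquad \mu_T=\int P_T\,dG,\qquad v_T^2=\sum_x T(x)^2Q_G(x).
$$

Put $b=\lceil(9d+3)\ln m\rceil$ and $n_0=\lfloor n/b\rfloor$. Partition the simplex into at most $m^{3d}$ cells using a grid of side $m^{-3}$. For each cell $B$, let $T_B$ solve the convex program

$$
\tau_B=\min_T\Big\{2\gamma\|P_T\|_1+\frac{v_T\ln m}{\sqrt{n_0}}\ :\ P_T(\theta)-\mu_T\ge1\ \text{ for all }\theta\in B\Big\}.\tag{1}
$$

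Infeasible cells are discarded. The first term pays for availability and the second for sampling noise.

### 3.3. Server-side Test

**Algorithm 1: GLINT**

1. Split the first $bn_0$ clients into $b$ consecutive blocks of equal size.
2. Each client evaluates every score $T_B$ on its counts.
3. A block votes for $B$ if its average of $T=T_B$ exceeds $\mu_T+\gamma\|P_T\|_1+5v_T/\sqrt{n_0}$.
4. Declare drift if some cell receives more than $b/2$ votes.

The server needs only sums of scores. It does not need $p$ or $\theta^*$.

## 4. Analysis of GLINT

All proofs are in Appendix A. For a finite-dimensional polynomial space $\mathcal S$ containing the constants, define

$$
s(\mathcal S,H)=\max_{P\in\mathcal S,\ \|P\|_1\le1}\int P\,d(H-G),\qquad p^\circ(\mathcal S,H)=\frac{2\gamma}{\gamma+s(\mathcal S,H)}.
$$

Let $\mathcal E_d$ be the infimum of $\int_{\mathbb R^d}|f|$ over continuous integrable $f$ with $f(0)=1$ whose Fourier transform $\int f(x)e^{-i\xi\cdot x}dx$ is supported in the unit ball. The computation of Hörmander and Bernhardsson (1993) gives $\mathcal E_1=\pi/0.540928\ldots\approx5.808$. Set

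$$
W(\theta)=\mathcal E_d\,g(\theta)\sqrt{\theta_0\theta_1\cdots\theta_d}.
$$

**Theorem 4.1** (Unlimited Clients)**.** *Fix $m,\gamma,H,p$. If $p\le p^\circ(\mathcal P_m,H)$, every test has risk at least 1 for every $n$. Otherwise some tests have risk tending to 0 as $n\to\infty$. For a fixed interior $\theta^*$,*

$$
p^\circ(\mathcal P_m,\delta_{\theta^*})=(1+o(1))\,\frac{2\gamma W(\theta^*)}{m^d}\qquad(m\to\infty).
$$

**Discussion.** Below this fraction, drift and no drift can generate identically distributed data. The function $s$ is convex in $H$. Hence a spread-out drift is never more visible than the most visible synchronized drift in its support.

For finitely many clients, $m$ is replaced by an effective degree. The function $J(t)=(1+t)\ln(1+t)+(1-t)\ln(1-t)$ increases from $0$ to $\ln4$ on $[0,1]$. Define

$$
\ell=\ln\frac{n\gamma^2}{m^{d/2}},\qquad K=m\,J^{-1}\big(\min\{\ell/m,\ \ln4\}\big).
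$$

**Theorem 4.2** (Sharp Detection Boundary)**.** *Fix an interior $\theta^*$, $c>0$ and $\epsilon\in(0,1)$, and let $H=\delta_{\theta^*}$. Let $m\to\infty$, with $n,\gamma,p$ depending on $m$ and $n\gamma^2\ge m^{d/2+c}$. Put*

$$
p^*=\frac{2\gamma\,W(\theta^*)}{K^d}.
$$

- *If $p\le(1-\epsilon)p^*$, every test has risk at least $1-o(1)$, even if it knows $p$ and $\theta^*$.*
- *If $p\ge(1+\epsilon)p^*$, GLINT has risk $o(1)$.*

**Discussion.** If $\ell=o(m)$, then $K\sim\sqrt{m\ell}$, so additional clients help very slowly. With two labels, halving the boundary in this range requires raising $n\gamma^2/\sqrt m$ to the fourth power. Once $n\gamma^2\ge4^{m(1-o(1))}$, we have $K\sim m$ and the boundary meets the floor of Theorem 4.1.

**Theorem 4.3** (Few Clients)**.** *Fix an interior $\theta^*$ and $c>0$, and let $H=\delta_{\theta^*}$. Let $m\to\infty$ with $n\le m^{d/2-c}$. If $np\to0$, every test has risk at least $1-o(1)$. If $np\to\infty$, a test that does not know $\theta^*$ has risk $o(1)$.*

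**Discussion.** With few clients, a small cluster of similar data sets is already evidence of drift. For fixed $\gamma$, the last two theorems leave out only the window $n=m^{d/2+o(1)}$.

We next restrict the server to averaged updates. Each client produces a report $Y$ from its counts by a fixed, possibly randomized rule with values in a finite subset of $\mathbb Z^r$. In each of $R$ rounds, the server sees only the sum of $C$ new reports. Let

$$
\mathcal S_k=\{\theta\mapsto\mathbb E_\theta\,q(Y):\ q\text{ a polynomial of degree at most }k\}.
$$

**Theorem 4.4** (Averaged Updates)**.** *Fix $m,\gamma,H,p$, the reporting rule, and a noninteger $\kappa>0$. Suppose one unknown availability function governs all clients. Let $C\to\infty$, $R=\lfloor C^\kappa\rfloor$ and $k=2+\lfloor\kappa\rfloor$. The optimal risk of tests based on the sums tends to 1 if $p\le p^\circ(\mathcal S_k,H)$, and to 0 otherwise. Moreover:*

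- *If $Y=X$, then $\mathcal S_k=\mathcal P_{\min\{k,m\}}$.*
- *For every reporting rule, $p^\circ(\mathcal S_k,\delta_\theta)\ge\gamma\big/\big(1+\binom{k+r}{k}\big)$ on a set of $\theta$ of $G$-measure at least $1/2$.*

**Discussion.** Under squared loss on predicted label probabilities, a client trained to its steady state returns $X/m$. The entire trajectory of the FLASH server is then a function of the per-round sums of $X$. For synchronized drift, the boundary for such a server stops improving at $m=k$, while the boundary of Theorem 4.1 decreases as $m^{-d}$.

The second item covers any local training rule at a frozen global model, including early stopping, after quantization. It also shows that reaching the optimal boundary for most concepts in this regime requires reports whose dimension grows with $m$.

## 5. A Worked Example

Take two labels, uniform $G$, $\theta^*=(1/2,1/2)$ and $\gamma=1/5$. Write $t=2\theta_1-1$. Let $h=\gamma$ on $|t|<1/2$ and $h=-\gamma$ elsewhere.

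Compare no drift under availability $h$ with a drift of $p=6/23$ under availability $-h$. Both laws are symmetric, and their second moments agree:

$$
\frac13-\frac\gamma4=\frac{17}{60}=(1-p)\Big(\frac13+\frac\gamma4\Big).
$$

They therefore agree on $\mathcal P_3$. The polynomial $P=1-4t^2$ has $\|P\|_1=1$ and $\int P\,d(\delta_{\theta^*}-G)=4/3$, so no larger $p$ can be hidden from $\mathcal P_2$. Table 1 compares this value with the unrestricted boundary.

*Table 1. Detection boundaries in the example. The first row fixes $m\ge2$ and lets $C\to\infty$. The other rows let $m\to\infty$.*

| Information at the server | Boundary |
|---|---|
| Averaged steady-state models, $\kappa<2$ | $6/23\approx0.26$ |
| All counts, $n=m^a$ with $0<a<1/2$ | order $1/n$ |
| All counts, $n=m^a$ with $a>1/2$ | $1.16/\sqrt{(a-1/2)\,m\ln m}$ |
| All counts, $n=2^m$ | $1.49/m$ |
| All counts, $n\ge4^m$ | $1.16/m$ |

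The first value depends on our choice of $\gamma$. It is not an explanation of the experiments of Panchal et al. (2023), which use neural networks and uniform sampling.

## 6. Conclusion

We found sharp limits on separating concept drift from uncertain availability in a multinomial model. GLINT attains the boundary for synchronized drift when there are many clients, while averaged models stop at a constant fraction in the large-cohort limit. GLINT is a statistical benchmark whose size grows exponentially with the number of labels, and we report no experiments. Sharp constants remain open for concepts over many inputs and for the regimes between Theorems 4.2 and 4.3.

## References

R. N. Bhattacharya and R. Ranga Rao. *Normal Approximation and Asymptotic Expansions*. Wiley, 1976.

G. Canonaco, A. Bergamasco, A. Mongelluzzo, and M. Roveri. Adaptive federated learning in presence of concept drift. *IJCNN*, 2021.

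F. Dai, D. Gorbachev, and S. Tikhonov. Nikolskii constants for polynomials on the unit sphere. *J. Anal. Math.*, 2020.

M.-M. Derriennic. On multivariate approximation by Bernstein-type polynomials. *J. Approx. Theory*, 1985.

D. Donoho and J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.*, 2004.

Y. Dorn, D. Vishovan, K. Novoselov, I. Kuruzov, D. Dvinskikh, and A. Gasnikov. Beyond aggregate drift: Optimal client-specific windows in federated learning. arXiv:2610.15543, 2026.

H. Eichner, T. Koren, H. B. McMahan, N. Srebro, and K. Talwar. Semi-cyclic stochastic gradient descent. *ICML*, 2019.

Federated kernel-based two-sample testing under sparse and dense alternatives. arXiv:2612.08745, 2026.

A. Goldenshluger, A. Juditsky, and A. Nemirovski. Hypothesis testing by convex optimization. *Electron. J. Stat.*, 2015.

S. Gugushvili, B. van Es, and P. Spreij. Deconvolution for an atomic distribution: Rates of convergence. *J. Nonparametr. Stat.*, 2011.

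L. Hörmander and B. Bernhardsson. An extension of Bohr's inequality. In *Boundary Value Problems for Partial Differential Equations and Applications*. Masson, 1993.

Y. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.*, 1997.

E. Jothimurugesan, K. Hsieh, J. Wang, G. Joshi, and P. Gibbons. Federated learning under distributed concept drift. *AISTATS*, 2023.

S. Kassam. Robust hypothesis testing for bounded classes of probability densities. *IEEE Trans. Inf. Theory*, 1981.

K. Khare and H. Zhou. Rates of convergence of some multivariate Markov chains with polynomial eigenfunctions. *Ann. Appl. Probab.*, 2009.

M. Langberg and L. Schulman. Universal ε-approximators for integrals. *SODA*, 2010.

O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.

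E. Levin and D. Lubinsky. $L_p$ Christoffel functions, $L_p$ universality, and Paley–Wiener spaces. *J. Anal. Math.*, 2015.

B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

K. Panchal, S. Choudhary, S. Mitra, K. Mukherjee, S. Sarkhel, S. Mitra, and H. Guan. Flash: Concept drift adaptation in federated learning. *ICML*, 2023.

Z. Tan. A distributional approach for causal inference using propensity scores. *JASA*, 2006.

K. Tian, W. Kong, and G. Valiant. Learning populations of parameters. *NeurIPS*, 2017.

R. K. Vinayak, W. Kong, G. Valiant, and S. Kakade. Maximum likelihood estimation for learning populations of parameters. *ICML*, 2019.

## A. Analysis of GLINT

Implicit constants may depend on the quantities that each statement fixes. Write $\|\cdot\|_2$ for the norm of $L^2(D)$. Since $\varphi$ is bounded above and below, $G$ and $D$ are comparable, as are $Q_G$ and $Q_D$.

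We use $\mathsf H^2(Q,Q')=\sum_x(\sqrt{Q(x)}-\sqrt{Q'(x)})^2$. It is subadditive over products, and $\mathsf H$ dominates total variation. Thus $n\mathsf H^2\to0$ forces risk at least $1-o(1)$ for tests on $n$ independent observations.

**Lemma A.1** (Hiding a Drift in Availability)**.** *If $p\le p^\circ(\mathcal S,H)$, there is an availability function $h$ such that $(1+h)G$ and $(1-p)(1-h)G+pH$ have equal integrals on $\mathcal S$. Otherwise, the integrals of some $P\in\mathcal S$ separate all no-drift laws from all drift laws by a positive gap.*

*Proof.* Write $s=s(\mathcal S,H)$. The condition $p\le p^\circ$ is equivalent to $ps\le(2-p)\gamma$.

By the Hahn–Banach theorem, there is $f$ with $|f|\le s$ and $\int Pf\,dG=\int P\,d(H-G)$ for all $P\in\mathcal S$. Taking $P=1$ shows that $f$ has mean zero. If $ps\le(2-p)\gamma$, then $h=pf/(2-p)$ is an availability function. The two laws differ by $p(H-G-fG)$, which annihilates $\mathcal S$.

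Otherwise, take $P$ attaining $s$. Its integral is at most $\int P\,dG+\gamma$ without drift and at least $\int P\,dG+ps-(1-p)\gamma$ with drift. □

Let $\mathcal V_k$ be the orthogonal complement of $\mathcal P_{k-1}$ in $\mathcal P_k\subset L^2(D)$, with $\mathcal V_0=\mathcal P_0$. Put $A=\sum_i\alpha_i$ and

$$
\lambda_k=\prod_{i=0}^{k-1}\frac{m-i}{m+A+i},\qquad e_k(\nu)=\max_{P\in\mathcal V_k,\ \|P\|_2\le1}\int P\,d\nu .
$$

**Lemma A.2** (Spectrum of Local Sampling)**.** *The map $T\mapsto P_T$ is a bijection onto $\mathcal P_m$. If $P_T\in\mathcal P_k$ with $k\le m$, then $v_T^2=O(\|P_T\|_2^2/\lambda_k)$. For every finite signed measure $\nu$,*

$$
\sum_x\frac{Q_\nu(x)^2}{Q_D(x)}=\sum_{i=0}^m\lambda_i\,e_i(\nu)^2.\tag{2}
$$

*Proof.* The multinomial probabilities form the Bernstein basis of $\mathcal P_m$, which gives the bijection. Regard it as an operator $\mathcal A:L^2(Q_D)\to L^2(D)$. Its adjoint is posterior expectation under the prior $D$.

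Consider a monomial $\theta^\beta$ of degree $k\le m$ in $\theta_1,\dots,\theta_d$. With $(a)_j$ denoting the rising factorial,

$$
\mathcal A^*\theta^\beta=\frac{\prod_i(\alpha_i+X_i)_{\beta_i}}{(A+m)_k}.
$$

The falling factorial moment of $X$ of order $\beta$ is $m(m-1)\cdots(m-k+1)\theta^\beta$. Hence $\mathcal A\mathcal A^*\theta^\beta$ equals $\lambda_k\theta^\beta$ plus terms of lower degree. Being self-adjoint, $\mathcal A\mathcal A^*$ acts as $\lambda_k$ on $\mathcal V_k$.

If $P_T=\sum_iP_i$ with $P_i\in\mathcal V_i$, it follows that $T=\mathcal A^*\sum_iP_i/\lambda_i$ and

$$
\|T\|^2_{L^2(Q_D)}=\sum_i\|P_i\|_2^2/\lambda_i .
$$

This gives the bound on $v_T$, since the $\lambda_i$ decrease. Both sides of (2) equal the maximum of $(\int P_T\,d\nu)^2$ over $\|T\|_{L^2(Q_D)}\le1$. □

**Lemma A.3** (Effective Degree)**.** *Under the assumptions of Theorem 4.2, $K/\sqrt m\to\infty$. Fix $\eta\in(0,1)$.*

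*(a) If $k=\lceil(1+\eta)K\rceil<m$, then $\lambda_k\to0$ and $n\gamma^2\lambda_k/K^d\to0$.*

*(b) If $k=\lfloor(1-\eta)K\rfloor$, then $n\gamma^2\lambda_k/K^d\ge m^{c\eta/2}$ for large $m$.*

*Proof.* Let $\ell'=mJ(K/m)=\min\{\ell,m\ln4\}$, which is eventually at least $c\ln m$. Since $t^2\le J(t)\le2t^2$, we have $m\ell'/2\le K^2\le m\ell'$. This proves the first claim.

The derivative $J'(t)=\ln\frac{1+t}{1-t}$ is increasing. Each term $\ln\frac{m+A+i}{m-i}$ lies between $J'(i/m)$ and $J'(i/m)+A/m$. Comparing sums with integrals gives

$$
mJ\Big(\frac{k-1}m\Big)\le-\ln\lambda_k\le mJ\Big(\frac km\Big)+A .
$$

In (a), $K<m$, so $\ell'=\ell$. Eventually $k-1\ge(1+\eta/2)K$, and convexity of $J$ gives $\lambda_k\le e^{-(1+\eta/2)\ell}$. Thus $n\gamma^2\lambda_k/K^d\le e^{-\eta\ell/2}(\sqrt m/K)^d\to0$.

In (b), convexity gives $\lambda_k\ge e^{-(1-\eta)\ell'-A}$. Thus $n\gamma^2\lambda_k/K^d\ge e^{\eta\ell'-A}(\ell')^{-d/2}\ge e^{\eta\ell'/2}$ for large $m$. □

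**Lemma A.4** (Peaked Polynomials)**.** *Fix an interior $\theta^*$. Let $W=W(\theta^*)$ and $Z_k=\max\{P(\theta^*):P\in\mathcal P_k,\ \|P\|_1\le1\}$. Then $Z_k\sim k^d/W$. For every $\eta>0$ and all large $k$, some $P\in\mathcal P_k$ satisfies*

$$
P(\theta^*)=1,\qquad \sup|P|=O(1),\qquad \|P\|_1\le(1+\eta)W/k^d .
$$

*Proof.* Let $N_t$ be the maximum of $\sup|F|/\int|F|$ over nonzero polynomials of degree at most $t$ on the unit sphere $\mathbb S^d$, with surface measure. Dai et al. (2020) prove that $N_t\sim t^d/\mathcal E_d$.

Substitute $\theta_i=x_i^2$, and let $x^*$ be the point of the positive orthant corresponding to $\theta^*$. On this orthant, $G$ has surface density $\rho(x)=2^dg(\theta)\prod_i|x_i|$. Extend $\rho$ evenly to the sphere. Put $\rho^*=\rho(x^*)$, so that $W=\mathcal E_d\rho^*/2^d$. Let $\psi=\min\{\rho/\rho^*,\rho^*/\rho\}\le1$.

We claim that, for every $\zeta>0$, some polynomial $V$ satisfies $V(x^*)=1$ and, off the coordinate hyperplanes,

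$$
|V|\le(1+\zeta)\psi\ \text{ on the positive orthant},\qquad |V|\le\zeta\psi\ \text{ on the others}.
$$

Since $\rho$ is comparable to $\prod_i|x_i|^{2\alpha_i-1}$, there is an integer $j$ such that $\Pi=\prod_ix_i^{2j}=O(\psi)$. Choose a continuous $0\le\chi\le1$ supported in the open positive orthant, with $\chi(x^*)=1$. Approximate the continuous function $\chi\psi/\Pi$ uniformly by a polynomial and multiply by $\Pi$. The product differs from $\chi\psi$ by at most an arbitrarily small multiple of $\psi$. Normalizing at $x^*$ gives $V$.

**Upper bounding $Z_k$.** For $P\in\mathcal P_k$, let $F(x)=P(x_0^2,\dots,x_d^2)V(x)$. Since $\psi\le\rho/\rho^*$,

$$
|P(\theta^*)|\le N_{2k+\deg V}\int|F|\le N_{2k+\deg V}\,\frac{1+2^{d+1}\zeta}{\rho^*}\,\|P\|_1 .
$$

**Lower bounding $Z_k$.** Let $t=2k-\deg V$. By rotation, there is $F$ of degree at most $t$ with $F(x^*)=\sup|F|=1$ and $\int|F|=1/N_t$. Sum $FV$ over all $2^{d+1}$ sign changes of the coordinates. The sum is even in each coordinate, so it defines some $P\in\mathcal P_k$. Since $\psi\le\min\{1,\rho^*/\rho\}$,

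$$
P(\theta^*)\ge1-2^{d+1}\zeta,\qquad\sup|P|\le2^{d+1}(1+\zeta),\qquad\|P\|_1\le(1+\zeta)\rho^*/N_t .
$$

Normalize $P$ at $\theta^*$. As $\zeta$ is arbitrary, both claims follow. □

### A.1. Proof of Theorem 4.1

Apply Lemma A.1 with $\mathcal S=\mathcal P_m$. If $p\le p^\circ$, the resulting laws give every count vector the same probability, so the data are identically distributed for every $n$.

Otherwise, write the separating polynomial as $P_T$. Since $T$ is bounded, the average of $T(X_i)$ differs from the average of its conditional means by $O(n^{-1/2})$ in $L^2$. Thresholding in the middle of the gap gives vanishing risk.

Finally, $|s(\mathcal P_m,\delta_{\theta^*})-Z_m|\le1$, so Lemma A.4 gives the asymptotic formula. □

### A.2. Proof of Theorem 4.2: Lower Bound

Choose $\eta\in(0,1)$ with $(1-\epsilon)(1+2\eta)^d<1$. Put $k=\lceil(1+\eta)K\rceil$ and $j=\lceil\eta K\rceil$.

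**Localizing.** Let $\omega$ be the largest odd integer with $d^2(\omega-1)\le j$. The function $u(t)=\sin(\omega\arcsin t)/(\omega t)$ is a polynomial of degree $\omega-1$. It satisfies $u(0)=1$ and $|u(t)|\le\min\{1,1/(\omega|t|)\}$ on $[-1,1]$. Define

$$
U(\theta)=\prod_{i=1}^du(\theta_i-\theta_i^*)^d\in\mathcal P_j .
$$

Then $U(\theta^*)=1$ and $|U|\le1$. On a small fixed cube around $\theta^*$, the density of $D$ is bounded, and $\int_{-1}^1u^2\le4/\omega$. Outside that cube, $|U|=O(\omega^{-d})$. Hence $\|U\|_2^2=O(K^{-d})$.

**Constructing the two populations.** By the Hahn–Banach theorem, there is $f$ with $|f|\le Z_{k+j}$ and $\int Pf\,dG=P(\theta^*)$ for all $P\in\mathcal P_{k+j}$. Applying this to $PU$ shows that $\delta_{\theta^*}-UfG$ annihilates $\mathcal P_k$. In particular,

$$
h=\frac{p\,(Uf-1)}{2-p}
$$

has mean zero. Since $p\to0$, Lemma A.4 gives

$$
|h|\le(1+o(1))(1-\epsilon)(1+2\eta)^d\gamma\le\gamma
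$$

for large $m$. Compare $\nu_0=(1+h)G$ with $\nu_1=(1-p)(1-h)G+p\delta_{\theta^*}$. Their difference is $p(\delta_{\theta^*}-UfG)$.

If $k\ge m$, then $Q_{\nu_0}=Q_{\nu_1}$ and we are done. Suppose $k<m$. We have $\nu_0+\nu_1\ge2(1-p)G$, so (2) yields

$$
\mathsf H^2(Q_{\nu_0},Q_{\nu_1})\le\sum_x\frac{Q_{\nu_1-\nu_0}(x)^2}{Q_{\nu_0+\nu_1}(x)}
\le O(p^2)\Big(\underbrace{\sum_{k<i\le m}\lambda_ie_i(UfG)^2}_{I_1}+\underbrace{\sum_{k<i\le m}\lambda_ie_i(\delta_{\theta^*})^2}_{I_2}\Big).
$$

**Bounding $I_1$.** By Bessel's inequality,

$$
I_1\le\lambda_k\|Uf\varphi\|_2^2=O\big(\lambda_kZ_{k+j}^2\|U\|_2^2\big)=O(\lambda_kK^d).
$$

**Bounding $I_2$.** Applying the definition of $Z_{2t}$ to $P^2$ gives

$$
\sum_{i\le t}e_i(\delta_{\theta^*})^2=\max_{0\ne P\in\mathcal P_t}\frac{P(\theta^*)^2}{\|P\|_2^2}=O(Z_{2t})=O(t^d).
$$

The factors defining $\lambda_i$ decrease and are below 1. Thus $\lambda_i\le\lambda_k^a$ for integers $a\ge1$ with $ak\le i\le m$. Grouping the indices into intervals $(ak,(a+1)k]$ and using $\lambda_k\to0$, we obtain

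$$
I_2\le O(k^d)\sum_{a\ge1}(a+1)^d\lambda_k^a=O(\lambda_kK^d).
$$

Since $p=O(\gamma K^{-d})$, these bounds give $n\mathsf H^2=O(n\gamma^2\lambda_k/K^d)$. This tends to 0 by Lemma A.3(a). □

### A.3. Proof of Theorem 4.2: Upper Bound

**Bounding false alarms.** Fix a cell and its score $T$. Without drift, $T(X_i)$ has conditional mean at most $\mu_T+\gamma\|P_T\|_1$ and conditional second moment at most $2v_T^2$. By Chebyshev's inequality, a block votes with probability at most $2/25$ given the earlier blocks. By the Azuma–Hoeffding inequality, a majority votes with probability at most $e^{-2b(0.42)^2}\le m^{-3d-1}$. A union bound over cells gives false-alarm probability at most $1/m$.

**Bounding the program value.** Let $B$ be the cell containing $\theta^*$. Fix a small $\eta>0$, and take $P$ from Lemma A.4 with $k=\lfloor(1-\eta)K\rfloor$.

Markov's inequality for polynomial derivatives, applied on segments of fixed length, gives $|\nabla P|=O(m^2)$ near $\theta^*$. Thus $P\ge1-O(1/m)$ on $B$. Also $\int P\,dG=o(1)$. After rescaling by $1+o(1)$, the score $T$ corresponding to $P$ is feasible in (1).

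Since $P$ is bounded, $\|P\|_2^2=O(K^{-d})$. Lemmas A.2 and A.3(b) give

$$
\frac{v_T\ln m}{\sqrt{n_0}}=O\bigg(\frac{\gamma(\ln m)^{3/2}}{K^d}\sqrt{\frac{K^d}{n\gamma^2\lambda_k}}\bigg)=o(p^*).
$$

Therefore $\tau_B\le(1+o(1))(1+\eta)(1-\eta)^{-d}p^*$. For small $\eta$ and large $m$, this is at most $(1+\epsilon/2)p^*$. In particular, $p-\tau_B\ge\epsilon p/4$.

**Bounding the likelihood ratio.** Write $\pi_x(\theta)=\prod_i\theta_i^{x_i}$. Consider vectors $z$ with $\sum_iz_i=0$ and $|z_i|\le\theta_i^*/(2\sqrt m)$. They form a symmetric set of volume $\Omega(m^{-d/2})$, and

$$
\pi_x(\theta^*+z)\,\pi_x(\theta^*-z)\ge\Big(1-\frac1{4m}\Big)^m\pi_x(\theta^*)^2\ge\frac34\pi_x(\theta^*)^2 .
$$

The density $g$ is bounded below at these points. The arithmetic–geometric mean inequality and integration over $z$ give

$$
M:=\max_x\frac{\mathrm{Mult}(x;m,\theta^*)}{Q_G(x)}=O(m^{d/2}).
$$

**Bounding misses.** Now let $T=T_B$. Under drift, $T(X_i)$ has conditional mean at least $\mu_T+p-\gamma\|P_T\|_1$ and conditional second moment at most $(2+pM)v_T^2$. Once $\ln m\ge5$, the mean exceeds the voting threshold by at least $p-\tau_B\ge\epsilon p/4$.

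By (1), $v_T/\sqrt{n_0}\le\tau_B/\ln m$. A block therefore fails to vote with probability at most

$$
\frac{16(2+pM)\tau_B^2}{\epsilon^2p^2\ln^2m}\le\frac{16(2+M\tau_B)}{\epsilon^2\ln^2m}.
$$

This tends to 0 because $M\tau_B=O((\sqrt m/K)^d)$. By Markov's inequality, a majority votes for $B$ with probability tending to 1. □

### A.4. Proof of Theorem 4.3

With $h_i=0$, the two hypotheses are within total variation $np$. This proves the lower bound.

For the upper bound, put $\Delta=(\ln m)/\sqrt m$. Consider the $O(m^{d/2})$ cubes of side $3\Delta$ with corners in $\Delta\mathbb Z^d$ that meet the simplex. Call a cube *light* if, under $Q_G$, it contains $X/m$ with probability at most $m^{-d/2+c/2}$. Fix an integer $j>d/c$. Declare drift if some light cube contains the frequency vectors of $j$ clients.

Without drift, a union bound over cubes and sets of $j$ clients gives alarm probability $O(m^{d/2})(2m^{-c/2})^j\to0$.

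By Hoeffding's inequality, a client's frequency vector is within $\Delta$ of its concept in every coordinate, except with probability $O(e^{-2\ln^2m})$. Take the cube whose central subcube contains $\theta^*$. Its probability under $Q_G$ is $O(\Delta^d)$, so it is light for large $m$. Under drift, each client lands in it with conditional probability at least $p/2$. Since $np\to\infty$, at least $j$ clients do so with probability tending to 1. □

### A.5. Proof of Theorem 4.4

**Below the boundary.** Lemma A.1 gives two fixed laws of $Y$ with equal moments through order $k$. Every count vector has positive probability under both hypotheses, so these laws have the same finite support. If it is a single point, there is nothing to prove. Otherwise, an affine change of coordinates lets us assume that differences of support points generate $\mathbb Z^{r'}$ for some $r'\ge1$. Let $\mu$ and $\Sigma$ be the common mean and nonsingular covariance.

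We use the lattice local Edgeworth expansion (Bhattacharya and Ranga Rao, 1976, Theorem 22.1). For every fixed integer $t$, a sum $S$ of $C$ independent copies of such a vector satisfies, uniformly in $z\in\mathbb Z^{r'}$,

$$
C^{r'/2}\,\mathbb P(S=z)=\phi_\Sigma(y)\Big(1+\sum_{i=1}^tC^{-i/2}q_i(y)\Big)+o(C^{-t/2}),\qquad y=\frac{z-C\mu}{\sqrt C}.
$$

Here $\phi_\Sigma$ is the centered Gaussian density, and $q_i$ is a polynomial determined by the moments through order $i+2$. Our two laws have the same $q_i$ for $i\le k-2$.

By Hoeffding's inequality, there is a constant $a$ such that $y^\top\Sigma^{-1}y\le a\ln C$ with probability $1-O(C^{-k})$ under both laws. On this region, $\phi_\Sigma(y)=\Omega(C^{-a/2})$. Taking $t\ge a+k$ shows that the likelihood ratio there is $1+O(C^{-(k-1)/2}\operatorname{polylog}C)$.

One round therefore has $\mathsf H^2=O(C^{1-k}\operatorname{polylog}C)$. Since $\kappa<k-1$, we get $R\,\mathsf H^2\to0$.

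**Above the boundary.** Because $Y$ is bounded, each moment of $(S-\mathbb ES)/\sqrt C$ is bounded uniformly in $C$ and in the availability function. Its empirical cumulants over $R$ rounds therefore have error $O_P(R^{-1/2})$.

Cumulants of order $i\ge2$ are translation invariant, so the server can compute these estimates without knowing $\mathbb ES$. The true values are $C^{1-i/2}$ times the cumulants of $Y$. The latter are thus estimated with error $O_P(C^{(i-2-\kappa)/2})$, which vanishes for $2\le i\le k$. The mean is estimated by averaging.

All moments of $Y$ through order $k$ are consequently estimated consistently, uniformly over availability. Thresholding the integral of the separating element from Lemma A.1 gives vanishing risk.

**The two additional claims.** For $Y=X$, the factorial moment formula used in Lemma A.2 gives $\mathcal S_k=\mathcal P_{\min\{k,m\}}$.

In general, $\dim\mathcal S_k\le L:=\binom{k+r}{k}$. Auerbach's lemma provides a basis $P_i$ with $\|P_i\|_1=1$ such that every $P=\sum_ia_iP_i$ has $|a_i|\le\|P\|_1$. Hence

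$$
s(\mathcal S_k,\delta_\theta)\le1+\sum_i|P_i(\theta)| .
$$

The sum has $G$-mean at most $L$, so it is at most $2L$ on a set of measure at least $1/2$. On that set,

$$
p^\circ(\mathcal S_k,\delta_\theta)\ge\frac{2\gamma}{\gamma+1+2L}\ge\frac{\gamma}{1+L}.\qquad\square
$$
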